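# A Short Proof of Exact Kink Recovery in Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression coefficient changes gradually, the dates at which its pace changes are of economic interest. Kaddoura (2026a) shows that, in a fixed effects panel, an adaptive group penalty on second differences finds the number and the dates of such kinks with probability approaching one. We give a short, self-contained proof of this theorem under a subset of its assumptions. The proof compares the estimator with the true path, and with its own projection, in the norm of the design, onto the paths without false kinks. Both comparisons give the same inequality, which yields consistency in the first case and removes every false kink in the second. No subgradient conditions or dual certificates are needed. We also derive the post-selection limit theory and the recovery of coefficient-specific kinks.

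## 1 Introduction

A reform that is phased in, or a policy that gains credibility slowly, changes the rate at which an economic relationship moves. Break models such as that of Bai and Perron (1998) describe a change by a jump. Kaddoura (2026a) instead lets the coefficients of a panel regression follow a continuous piecewise linear path, and estimates its *kinks* by applying an adaptive group lasso (Zou, 2006; Yuan and Lin, 2006) to the second differences. His main result is that the estimated set of kink dates equals the true one with probability approaching one (Theorems 4.1 and 4.2 and Corollary 4.3 there). This paper shows that the result follows from one elementary inequality.

The original proof follows the route of Qian and Su (2016) for level breaks, and has two stages. The first proves consistency. It solves the preliminary normal equations date by date, controls the weights by a union bound, and localises the penalised minimiser. The second changes coordinates, derives the subgradient conditions, and feeds the consistency rates into a decomposition of the fitted residuals to reach a contradiction. Another standard route constructs a solution on the true support and certifies it by a dual vector (Wainwright, 2009; Zhou et al., 2009). A revised version of the paper (Kaddoura, 2026b) likewise identifies the estimator with one restricted to the true dates. It reaches longer panels, but assumes independent units, weak serial dependence and more than four moments. We treat the original theorem, which needs only second moments of the scores.

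Our argument is closest to that of Ke et al. (2015) and Ma and Huang (2017), who compare a vector with its Euclidean projection onto the true model, extending a device of Fan and Li (2001). Their comparison is local, and their concave penalties are flat on the signal. We project in the norm of the design instead. The fitted residuals then drop out by orthogonality, so the comparison is global and needs no prior rate for the penalised estimator. It also becomes the same computation as the usual basic inequality for the lasso (Bühlmann and van de Geer, 2011), which merges the two stages. The underlying principle is exact penalisation: a penalty that dominates a large enough multiple of the distance to a set forces the minimiser into that set (Clarke, 1983; Burke, 1991).

The paper makes two contributions. First, it proves exact recovery by least squares algebra, the triangle and Cauchy–Schwarz inequalities, and one application of Markov's inequality. The whole argument is in Sections A.1–A.3. Second, it shows that two of the three original conditions on the errors are not needed for selection. The lower bound on the design, the comparison of the two tuning conditions and the post-selection argument follow Kaddoura (2026a). They are proved again here, and no result of that paper is assumed.

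Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model

For units $i=1,\dots,N$ and dates $t=1,\dots,T$, let

$$
y_{i,t}=\mu_i+x_{i,t}'\theta_t^0+\varepsilon_{i,t},
\tag{2.1}
$$

where $x_{i,t}\in\mathbb R^p$, $p$ is fixed and $\mu_i$ is a fixed effect. A *path* is a sequence $v=(v_1,\dots,v_T)$ of vectors in $\mathbb R^p$. Its second differences are $\Delta^2v_t:=v_{t+1}-2v_t+v_{t-1}$ for $2\le t\le T-1$.

The true path $\Theta^0=(\theta_1^0,\dots,\theta_T^0)$ is nonrandom. Its kink dates, the remaining dates and its smallest slope change are

$$
\mathcal T:=\{t:\Delta^2\theta^0_t\ne0\}=\{T_1<\dots<T_K\},\qquad
\mathcal T^c:=\{2,\dots,T-1\}\setminus\mathcal T,\qquad
J:=\min_{t\in\mathcal T}\|\Delta^2\theta_t^0\|,
$$

with $J:=\infty$ if $K=0$. All of these may change with the sample size, and kinks may be adjacent.

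Set $T_0:=1$ and $T_{K+1}:=T+1$. For $j=1,\dots,K+1$, regime $j$ is $\mathcal K_j:=\{T_{j-1},\dots,T_j-1\}$. It has length $I_j:=T_j-T_{j-1}$, and the path has slope $\kappa_j^0$ on it. Note that $I_{K+1}\ge2$.

## 3 Estimator

### 3.1 Penalised estimator

Subtracting the first period removes $\mu_i$ and leads to the loss

$$
L(\Theta):=\frac1{NT}\sum_{i=1}^N\sum_{t=2}^T\bigl(y_{i,t}-y_{i,1}-x_{i,t}'\theta_t+x_{i,1}'\theta_1\bigr)^2 .
$$

Let $\dot\Theta$ minimise $L$, and put $\omega_t:=\|\Delta^2\dot\theta_t\|^{-\zeta}$ for a fixed $\zeta>0$. The penalised estimator $\widehat\Theta$ minimises

$$
L(\Theta)+\vartheta\sum_{t=2}^{T-1}\omega_t\|\Delta^2\theta_t\|,
\tag{3.1}
$$

where $\vartheta>0$ may be random. We use $\infty\cdot0=0$, so an infinite weight forces the second difference to vanish. The estimated kink set is $\widehat{\mathcal T}:=\{t:\Delta^2\widehat\theta_t\neq0\}$.

### 3.2 Post-kink estimator

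The post-kink path $\widetilde\Theta$ is the within least squares fit of (2.1) over all paths whose second differences vanish outside $\widehat{\mathcal T}$. We write $\widetilde\kappa_j$ for its slopes.

## 4 Asymptotic results

Limits are taken as $N\to\infty$, with $T\ge3$ either fixed or diverging. The norm $\|\cdot\|$ is Euclidean, and $a\wedge b:=\min\{a,b\}$. We abbreviate "with probability one" to w.p.1 and "with probability approaching one" to w.p.a.1.

### 4.1 Assumptions for selection

For $t\ge2$ and $s\in\{1,t\}$, define

$$
m_{t,s}:=\frac1N\sum_{i=1}^Nx_{i,s}(\varepsilon_{i,t}-\varepsilon_{i,1}),\qquad
z_{i,t}:=\begin{bmatrix}x_{i,1}\\x_{i,t}-x_{i,1}\end{bmatrix},\qquad
G_t:=\frac1N\sum_{i=1}^Nz_{i,t}z_{i,t}' .
$$

**Assumption 4.1 (Errors and regressors).** For a constant $C$, $\ \mathbb E\|m_{t,s}\|^2\le C/N$ for all $t\ge2$ and $s\in\{1,t\}$.

**Assumption 4.2 (Rank).** For constants $0<\underline c\le\overline c<\infty$, the eigenvalues of every $G_t$ lie in $[\underline c,\overline c]$ w.p.1.

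**Assumption 4.3 (Signal and tuning).**

(a) If $K\ge1$, then $\alpha:=\sqrt{NTK}\,\vartheta J^{-\zeta}=O_p(1)$ and $\sqrt{N/K}\,J\to\infty$. If $K=0$, set $\alpha:=0$.

(b) $\beta:=N^{(\zeta+1)/2}\,\vartheta/T^{1+\zeta/2}\to_p\infty$.

Each assumption is implied by the one with the same number in Kaddoura (2026a). In particular, Assumption 4.1 follows from part (b) of his on expanding the square. His parts (a) and (c), on strict exogeneity and on the cumulated errors, are not used.

### 4.2 Selection consistency

We measure paths by their fitted values. Define

$$
\|v\|_X^2:=\frac1N\sum_{i=1}^N\sum_{t=2}^T\bigl(x_{i,t}'v_t-x_{i,1}'v_1\bigr)^2 ,
$$

with inner product $\langle\cdot,\cdot\rangle_X$. By (4.2) below this is a norm, so $\dot\Theta$ and $\widehat\Theta$ exist and are unique. Least squares residuals are orthogonal to the regressors, and hence $TL(\Theta)=TL(\dot\Theta)+\|\Theta-\dot\Theta\|_X^2$. With $\lambda:=T\vartheta$, the estimator $\widehat\Theta$ therefore minimises

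$$
\|\Theta-\dot\Theta\|_X^2+\lambda\sum_{t=2}^{T-1}\omega_t\|\Delta^2\theta_t\|,
\tag{4.1}
$$

a form familiar from Wang and Leng (2007).

Let $e:=\dot\Theta-\Theta^0$ be the preliminary error. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_X$-orthogonal projection onto the space of paths without false kinks,

$$
V:=\{v:\Delta^2v_t=0\text{ for all }t\in\mathcal T^c\}.
$$

**Lemma 4.1 (The design norm).** *Let Assumption 4.2 hold and set $b:=\max\{48/\underline c,\,2\overline c\}^{1/2}$. Then, w.p.1, every path $v$ satisfies*

$$
(T-1)\|v_1\|^2+\sum_{t=2}^T\|v_t\|^2\le b^2\|v\|_X^2,\qquad
\sum_{t=2}^{T-1}\|\Delta^2v_t\|^2\le b^2\|v\|_X^2,
\tag{4.2}
$$

$$
\|v-\Pi v\|_X\le bT^{3/2}\sum_{t\in\mathcal T^c}\|\Delta^2v_t\|.
\tag{4.3}
$$

*If Assumption 4.1 also holds, then $\mathbb E\|e\|_X^2\le2b^2CT/N$.*

Inequality (4.3) says that a path can be far from $V$ only if it has large false kinks. The next lemma sets the penalty on those kinks against the most that leaving $V$ can gain. It is deterministic and holds for any positive weights.

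**Lemma 4.2 (Comparison).** *Suppose that (4.2) and (4.3) hold and that*

$$
R:=2\|e\|_X+b\lambda\Bigl(\sum_{t\in\mathcal T}\omega_t^2\Bigr)^{1/2}
$$

*is finite. Then*

*(i) $\|\widehat\Theta-\Theta^0\|_X\le R$;*

*(ii) if $\lambda\omega_t>bT^{3/2}R$ for every $t\in\mathcal T^c$, then $\widehat{\mathcal T}\subseteq\mathcal T$.*

The two parts of Assumption 4.3 match the two parts of the lemma. Part (a) keeps $R$ of order $\sqrt{T/N}$, and part (b) supplies the condition in (ii). This gives the main theorem.

**Theorem 4.3 (Consistency and exact recovery).** *Under Assumptions 4.1–4.3:*

*(a) the penalised path satisfies*

$$
\widehat\theta_1-\theta_1^0=O_p(N^{-1/2}),\qquad
\frac1T\sum_{t=1}^T\|\widehat\theta_t-\theta_t^0\|^2=O_p(N^{-1}),\qquad
\max_{t}\|\widehat\theta_t-\theta_t^0\|=O_p\bigl(\sqrt{T/N}\bigr);
$$

*(b) w.p.a.1, $\Delta^2\widehat\theta_t=0$ for all $t\in\mathcal T^c$;*

*(c) $\mathbb P(\widehat{\mathcal T}=\mathcal T)\to1$, so the number of kinks and all their dates are recovered.*

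The three parts give Theorem 4.1, Theorem 4.2 and Corollary 4.3 of Kaddoura (2026a). The number of kinks may diverge and $J$ may shrink. The first of those results is stated without Assumption 4.3(b). Exact recovery does not need this refinement, but we include it for completeness.

**Proposition 4.4 (Consistency under light penalties).** *Theorem 4.3(a) holds under Assumptions 4.1, 4.2 and 4.3(a).*

**Remark 4.1 (Heavy penalties).** The ratio $R/\lambda$ is nonincreasing in $\lambda$. Once the condition in Lemma 4.2(ii) holds, it therefore holds for every larger $\lambda$. Thus Theorem 4.3(b) holds simultaneously for all tuning parameters above $\vartheta$, including those too large for consistency.

### 4.3 Post-selection asymptotics

Let $K$ now be fixed. Extend the last segment of the true path to date $T+1$, and define the boundary levels $\eta_j^0:=\theta^0_{T_j}$ for $j=0,\dots,K+1$. Then

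$$
\kappa_j^0=\frac{\eta_j^0-\eta_{j-1}^0}{I_j},\qquad
\theta_t^0=\sum_{j=0}^{K+1}h_{j,t}\,\eta_j^0,\qquad
h_{j,t}:=\begin{cases}(t-T_{j-1})/I_j,&t\in\mathcal K_j,\\ (T_{j+1}-t)/I_{j+1},&t\in\mathcal K_{j+1},\\0,&\text{otherwise},\end{cases}
\tag{4.4}
$$

where $\mathcal K_0$ and $\mathcal K_{K+2}$ are empty and $I_0=I_{K+2}:=0$. Stack the levels in $\eta^0$. On $\{\widehat{\mathcal T}=\mathcal T\}$, define $\widetilde\eta$ from $\widetilde\Theta$ in the same way. Its value off this event is immaterial.

Put $n_j:=I_j+I_{j+1}$, $\ r_j^2:=\sum_th_{j,t}^2$ and $D:=\operatorname{diag}(r_0,\dots,r_{K+1})\otimes\mathbf I_p$. Let $\ddot\phi_{i,t}$ be the vector $[h_{0,t}x_{i,t}',\dots,h_{K+1,t}x_{i,t}']'$ less its time average for unit $i$, and set

$$
\widehat Q:=D^{-1}\Bigl(\frac1N\sum_{i,t}\ddot\phi_{i,t}\ddot\phi_{i,t}'\Bigr)D^{-1},\qquad
\Psi:=\frac1{\sqrt N}\sum_{i,t}\ddot\phi_{i,t}\,\varepsilon_{i,t}.
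$$

The two conditions below are those of Kaddoura (2026a).

**Assumption 4.4 (Design).** $\widehat Q\to_pQ_0$, a finite positive definite matrix.

**Assumption 4.5 (Score).** $\operatorname{Var}(D^{-1}\Psi)\to\Sigma_0$, a finite positive definite matrix. Call a bounded nonrandom sequence $H$ of matrices of fixed size *admissible* if $\Upsilon_H:=\lim HQ_0^{-1}\Sigma_0Q_0^{-1}H'$ exists and is positive definite. For every admissible $H$, $\ HQ_0^{-1}D^{-1}\Psi\to_d\mathcal N(0,\Upsilon_H)$.

**Theorem 4.5 (Post-kink normality).** *Let $K$ be fixed and let Assumptions 4.1–4.5 hold. For every admissible $H$ and every $j=0,\dots,K+1$,*

$$
\sqrt N\,HD(\widetilde\eta-\eta^0)\to_d\mathcal N(0,\Upsilon_H),\qquad
\widetilde\eta_j-\eta_j^0=O_p\bigl((Nn_j)^{-1/2}\bigr).
$$

By (4.4), slopes and path values are both of the form $\gamma^0=c_0\eta^0_{j-1}+c_1\eta^0_j$. The slope $\kappa_j^0$ has $(c_0,c_1)=(-1,1)/I_j$, and $\theta_t^0$ with $t\in\mathcal K_j$ has $(c_0,c_1)=(h_{j-1,t},h_{j,t})$. Let $\widetilde\gamma$ be the corresponding estimate, let $P_j$ extract block $j$, and define

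$$
\sigma^2:=\frac{c_0^2}{r_{j-1}^2}+\frac{c_1^2}{r_j^2},\qquad
H_\gamma:=\frac1\sigma\Bigl(\frac{c_0}{r_{j-1}}P_{j-1}+\frac{c_1}{r_j}P_j\Bigr).
$$

**Corollary 4.6 (Slopes and path).** *In the setting of Theorem 4.5, $\sqrt N(\widetilde\gamma-\gamma^0)/\sigma\to_d\mathcal N(0,\Upsilon_{H_\gamma})$ whenever $H_\gamma$ is admissible. Moreover, for $j=1,\dots,K+1$,*

$$
I_j\|\widetilde\kappa_j-\kappa_j^0\|+\max_{t\in\mathcal K_j}\|\widetilde\theta_t-\theta_t^0\|
=O_p\bigl([N(n_{j-1}\wedge n_j)]^{-1/2}\bigr).
$$

These are Theorem 4.6 and Corollaries 4.7 and 4.8 of Kaddoura (2026a). In the first and last regimes $n_{j-1}\wedge n_j=I_j$, which gives the cubic rate $(NI_j^3)^{-1/2}$ for the endpoint slopes.

### 4.4 Component-wise kinks

To give each coefficient its own dates, replace the penalty in (3.1) by

$$
\vartheta\sum_{k=1}^p\sum_{t=2}^{T-1}|\Delta^2\dot\theta_{k,t}|^{-\zeta}\,|\Delta^2\theta_{k,t}|.
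$$

Let $\mathcal T$ and $\widehat{\mathcal T}$ now be the sets of pairs $(k,t)$ at which $\Delta^2\theta^0_{k,t}$ and $\Delta^2\widehat\theta_{k,t}$ are nonzero. Put $K:=|\mathcal T|$ and $J:=\min_{(k,t)\in\mathcal T}|\Delta^2\theta^0_{k,t}|$.

**Proposition 4.7 (Component-wise recovery).** *With these definitions, Theorem 4.3 holds for the component-wise estimator.*

This gives Proposition 4.10 of Kaddoura (2026a).

## 5 Conclusion

Consistency of the penalised path and the absence of false kinks are two cases of one inequality. They differ only in whether the estimator is compared with the true path or with its own projection. The errors enter exact recovery through a single number, the design norm of the preliminary error. The same proof therefore covers fixed and growing $T$, any number and spacing of kinks, and coefficient-specific dates.

## Appendix A: Proofs of the main results

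### A.1 Proof of Lemma 4.1

Put $a_t(v):=[(v_t-v_1)',v_t']'$. Then $x_{i,t}'v_t-x_{i,1}'v_1=z_{i,t}'a_t(v)$, so

$$
\|v\|_X^2=\sum_{t=2}^Ta_t(v)'G_t\,a_t(v).
\tag{A.1}
$$

Since $\|v_1\|^2+\|v_t\|^2\le3\|a_t(v)\|^2$, summing over $t\ge2$ gives

$$
(T-1)\|v_1\|^2+\sum_{t=2}^T\|v_t\|^2\le\frac3{\underline c}\|v\|_X^2 .
$$

Together with $\sum_t\|\Delta^2v_t\|^2\le16\sum_t\|v_t\|^2$, this proves (4.2).

For $s\in\mathcal T^c$, let $g^s$ be the hinge path $g^s_t:=\max\{t-s,0\}\,\Delta^2v_s$, as in the truncated power basis (see, e.g., Tibshirani, 2014). Its second difference is $\Delta^2v_s$ at date $s$ and zero elsewhere. Hence $v-\sum_sg^s\in V$, and so $\|v-\Pi v\|_X\le\sum_s\|g^s\|_X$. As $g_1^s=0$, (A.1) gives $\|g^s\|_X^2\le2\overline c\,T^3\|\Delta^2v_s\|^2$. This proves (4.3).

The normal equations for $\dot\Theta$ state that, for every path $v$,

$$
\langle e,v\rangle_X=\sum_{t=2}^T\bigl(m_{t,t}'v_t-m_{t,1}'v_1\bigr).
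\tag{A.2}
$$

Take $v=e$. The Cauchy–Schwarz inequality and (4.2) give

$$
\|e\|_X^2\le\Bigl(\sum_{t=2}^T\bigl(\|m_{t,t}\|^2+\|m_{t,1}\|^2\bigr)\Bigr)^{1/2}\,b\|e\|_X .
$$

Cancelling $\|e\|_X$, squaring and taking expectations yields $\mathbb E\|e\|_X^2\le2b^2CT/N$. ∎

### A.2 Proof of Lemma 4.2

Let $Z$ be either $\Theta^0$ or $\Pi\widehat\Theta$, and put $w:=\widehat\Theta-Z$. In both cases $Z\in V$ and $\langle Z-\Theta^0,w\rangle_X=0$. Indeed, $Z-\Theta^0$ is zero in the first case, and in the second it lies in $V$ while $w\perp V$. Therefore

$$
\|\widehat\Theta-\dot\Theta\|_X^2-\|Z-\dot\Theta\|_X^2=\|w\|_X^2-2\langle e,w\rangle_X .
$$

The objective (4.1) is finite at $Z$, which pays no penalty on $\mathcal T^c$, and it is no larger at $\widehat\Theta$. On $\mathcal T$ we have $\|\Delta^2Z_t\|-\|\Delta^2\widehat\theta_t\|\le\|\Delta^2w_t\|$. Hence

$$
\|w\|_X^2+\lambda\sum_{t\in\mathcal T^c}\omega_t\|\Delta^2\widehat\theta_t\|
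\;\le\;2\langle e,w\rangle_X+\lambda\sum_{t\in\mathcal T}\omega_t\|\Delta^2w_t\|
\;\le\;R\,\|w\|_X,
\tag{A.3}
$$

where the last step uses the Cauchy–Schwarz inequality and (4.2).

For (i), take $Z=\Theta^0$ and keep the first term on the left of (A.3).

For (ii), take $Z=\Pi\widehat\Theta$ and keep the second term. By (4.3),

$$
\sum_{t\in\mathcal T^c}\bigl(\lambda\omega_t-bT^{3/2}R\bigr)\|\Delta^2\widehat\theta_t\|\le0 .
$$

Every coefficient is positive, so $\Delta^2\widehat\theta_t=0$ for all $t\in\mathcal T^c$. ∎

### A.3 Proof of Theorem 4.3

Let $\rho:=\sqrt{T/N}$. By Lemma 4.1 and Markov's inequality, $\|e\|_X=O_p(\rho)$. The definitions of $\alpha$ and $\beta$ can be written as

$$
\lambda\sqrt K\,J^{-\zeta}=\alpha\rho,\qquad \lambda=\beta\,T^{3/2}\rho^{1+\zeta}.
$$

Dividing one by the other gives $(\rho/J)^\zeta\le\sqrt K\,T^{3/2}(\rho/J)^\zeta=\alpha/\beta\to_p0$. Thus $\rho/J\to0$.

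*Part (a).* By (4.2), $\max_t\|\Delta^2e_t\|\le b\|e\|_X=O_p(\rho)$. Hence, w.p.a.1,

$$
\|\Delta^2e_t\|\le J/2\quad\text{for all }t\in\mathcal T.
\tag{A.4}
$$

On this event $\omega_t\le(2/J)^\zeta$ for $t\in\mathcal T$, so

$$
R\le2\|e\|_X+2^\zeta b\,\alpha\rho=O_p(\rho).
$$

Lemma 4.2(i) and (4.2) now give

$$
(T-1)\|\widehat\theta_1-\theta_1^0\|^2+\sum_{t=2}^T\|\widehat\theta_t-\theta_t^0\|^2\le b^2R^2=O_p(T/N),
$$

which contains all three rates.

*Part (b).* For $t\in\mathcal T^c$ we have $\omega_t^{-1}=\|\Delta^2e_t\|^\zeta\le(b\|e\|_X)^\zeta$. Uniformly over these dates,

$$
\frac{bT^{3/2}R}{\lambda\omega_t}\le\frac{b^{1+\zeta}}{\beta}\cdot\frac R\rho\cdot\Bigl(\frac{\|e\|_X}{\rho}\Bigr)^{\zeta}\to_p0 .
$$

So Lemma 4.2(ii) applies w.p.a.1.

*Part (c).* By Lemma 4.2(i) and (4.2), $\|\Delta^2\widehat\theta_t\|\ge J-bR$ for every $t\in\mathcal T$. This bound is positive w.p.a.1, because $R=O_p(\rho)$ and $\rho/J\to0$. With part (b), $\widehat{\mathcal T}=\mathcal T$ w.p.a.1. ∎

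### A.4 Proof of Proposition 4.4

The proof of Theorem 4.3(a) used Assumption 4.3(b) only to obtain (A.4), which is empty when $K=0$. It suffices to prove (A.4) from $\sqrt{N/K}\,J\to\infty$.

Lemma 4.1 gives $\mathbb E\|e_1\|^2\le b^2\,\mathbb E\|e\|_X^2/(T-1)=O(N^{-1})$. For $t\ge2$, apply (A.2) to the path $v$ that equals $e_t$ at date $t$ and zero elsewhere. Here $a_t(v)=[e_t',e_t']'$ and $a_t(e)=a_t(v)-[e_1',0']'$, so

$$
m_{t,t}'e_t=a_t(e)'G_t\,a_t(v)\ge2\underline c\,\|e_t\|^2-\sqrt2\,\overline c\,\|e_1\|\,\|e_t\|.
$$

Thus $2\underline c\|e_t\|\le\|m_{t,t}\|+\sqrt2\,\overline c\|e_1\|$, and $\max_t\mathbb E\|e_t\|^2=O(N^{-1})$. It follows that $\mathbb E\sum_{t\in\mathcal T}\|\Delta^2e_t\|^2=O(K/N)=o(J^2)$. Markov's inequality gives (A.4) w.p.a.1. ∎

### A.5 Proofs of the post-selection results

*Proof of Theorem 4.5.* Put $\xi:=Q_0^{-1}D^{-1}\Psi$. The identity matrix is admissible, so $\xi=O_p(1)$. By Theorem 4.3(c) and Assumption 4.4, w.p.a.1 we have $\widehat{\mathcal T}=\mathcal T$ and $\widehat Q$ is invertible. On that event $\widetilde\eta$ is the least squares coefficient on $\ddot\phi_{i,t}$, and

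$$
\sqrt N\,D(\widetilde\eta-\eta^0)=\widehat Q^{-1}Q_0\,\xi=\xi+o_p(1).
$$

Assumption 4.5 gives the normal limit. The same display gives $\widetilde\eta_j-\eta_j^0=O_p\bigl((Nr_j^2)^{-1/2}\bigr)$, so it remains to show that $r_j^2\ge n_j/8$.

For $j\le K$, at most $n_j$ of the loadings $h_{j,t}$ are nonzero, and they sum to at least $n_j/2$. The Cauchy–Schwarz inequality gives $r_j^2\ge n_j/4$. For $j=K+1$, there are $n_j-1\ge1$ nonzero loadings with sum $(n_j-1)/2$, so $r_j^2\ge(n_j-1)/4\ge n_j/8$. ∎

*Proof of Corollary 4.6.* On $\{\widehat{\mathcal T}=\mathcal T\}$,

$$
\widetilde\gamma-\gamma^0=c_0(\widetilde\eta_{j-1}-\eta_{j-1}^0)+c_1(\widetilde\eta_j-\eta_j^0)=\sigma H_\gamma D(\widetilde\eta-\eta^0).
$$

The last expression and Theorem 4.5 give the limit. The middle expression bounds both $I_j\|\widetilde\kappa_j-\kappa_j^0\|$ and $\max_{t\in\mathcal K_j}\|\widetilde\theta_t-\theta_t^0\|$ by $\|\widetilde\eta_{j-1}-\eta_{j-1}^0\|+\|\widetilde\eta_j-\eta_j^0\|$, which gives the rate. ∎

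### A.6 Proof of Proposition 4.7

In Sections A.1–A.3, index the second differences and the weights by pairs $(k,t)$, and read $|\Delta^2v_{k,t}|$ for $\|\Delta^2v_t\|$. Let $V$ consist of the paths whose second differences vanish at every pair outside $\mathcal T$.

The sum of squared second differences is unchanged, so (4.2) holds. Inequality (4.3) holds on placing the hinge for the pair $(k,s)$ in coordinate $k$ alone. The preliminary error $e$ is the same. Sections A.2 and A.3 use no other property of the index set, and so apply as written. ∎
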